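# A Characterization of Distribution Learnability with Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of distributions can be learned when an adversary inspects the sample before corrupting it. Lechner, Bie and Kamath (2025) exhibited realizably learnable classes that cannot be learned against an adaptive adversary who only adds points. We show that a class is learnable against adaptive additive adversaries if and only if it is agnostically learnable. The same holds for adversaries who delete or replace points. Over a countable domain, every other class has universal adversaries of all three types. We also show that the worst-case sample cost of adaptivity is $\Theta(n+\eta n^2)$ at constant accuracy and confidence, where $n$ is the agnostic sample size and $\eta$ is the budget. The upper bound does not depend on the size of the domain.

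## 1 Introduction

A distribution learner knows a class $\mathcal C$ and must approximate an unknown $p\in\mathcal C$ in total variation distance. In the *realizable* setting it sees i.i.d. samples from $p$. In the *agnostic* setting it sees i.i.d. samples from a nearby distribution, chosen by an *oblivious* adversary, and its error may be a constant multiple of the perturbation. Ben-David et al. (2023) proved that agnostic learning is strictly harder. They also showed that the difficulty comes from the removal of mass: every realizably learnable class tolerates oblivious additions.

An *adaptive* adversary acts on the sample after it has been drawn. Lechner et al. (2025) showed that such an adversary can prevent learning by additions alone. Their main theorem concerns a particular family of realizably learnable classes $\mathcal C_g$. For these they construct *universal* adversaries, meaning single strategies that see only the sample and defeat every learner. This leaves open which classes are vulnerable. In particular, it leaves open whether agnostic learnability is necessary, sufficient, or neither.

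> *Exactly which classes can be learned against an adaptive additive adversary, and how many samples does adaptivity cost?*

We answer both questions. Table 1 summarizes the resulting picture.

| | Additive | Subtractive | Replacement |
|---|---|---|---|
| **Oblivious** | realizable (Ben-David et al., 2023) | agnostic (Ben-David et al., 2023) | agnostic (by definition) |
| **Adaptive** | **agnostic (Theorem 4.1)** | agnostic (see Section 2) | **agnostic (Theorem 4.1)** |

*Table 1. The notion of learnability that is equivalent to robust learnability in each model.*

### 1.1 Results and techniques

Our main result extends the separation of Lechner et al. to a characterization.

**Theorem 1.1** (Informal version of Theorem 4.1). *An agnostically learnable class is robustly learnable against adaptive additive, subtractive and replacement adversaries. Every other class over a countable domain has universal adversaries of each type.*

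Since $\mathcal C_g$ is not agnostically learnable, their main theorem is a special case. We in fact compare the adaptive and oblivious errors budget by budget (Theorem 4.2). As a by-product, we answer their open question on $f$-robust learning (Appendix B). The equivalence with agnostic learning extends to arbitrary domains (Appendix C). Our construction of universal adversaries does use countability.

The second result determines the cost in samples.

**Theorem 1.2** (Informal version of Theorems 5.4 and 6.2). *Suppose $n$ samples give error $r$ against oblivious perturbations of size $\eta+\tau$. For constant $\tau$ and constant confidence, $O(n+\eta n^2)$ samples give error $2r$ against adaptive additions or deletions with budget $\eta$, and against adaptive replacements with budget $\eta/2$. Some classes need $\Omega(n+\eta n^2)$ samples.*

For the upper bounds, we show that a clean sample is *stable*: the oblivious learner succeeds on most subsamples of each of its large subsets. Two stable samples with a large intersection must come from close distributions. The learner can therefore decode its input to any nearby stable sample. We never analyze the oblivious learner on inserted points, which is why the domain size plays no role.

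For the universal adversaries, we join two samples by an edge if they have a large intersection but point to distant distributions. If this graph has a heavy independent set, the class is learnable against oblivious adversaries. Otherwise it has a heavy fractional matching, and the adversary can merge each sample with its partner.

## 2 Related work

The closest work is that of Lechner et al. (2025), whose model we use. They give a sufficient condition for hardness, verify it for $\mathcal C_g$, and turn subtractive adversaries into additive ones by adding the points that another distribution would have lost. Lemma 6.1 is a symmetric form of their idea. It avoids the increase in budget that their universal additive adversary requires.

Following Blanc et al. (2022), Blanc and Valiant (2024) convert an $n$-sample oblivious algorithm into an adaptive one using $O(n^4\log^2D)$ samples, at a constant loss in confidence. Here $D$ counts the ways to corrupt one point.

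- For deletions, $D=2$. Together with Ben-David et al. (2023), this essentially gives the adaptive subtractive entry of Table 1, which we do not claim as new.
- For additions and replacements, $D$ is the domain size. Their theorem then says nothing about infinite domains.

Theorem 5.4 removes the dependence on the domain and lowers $n^4$ to the optimal $n^2$. In exchange, it starts from robustness to total variation perturbations, needs slack in the budget, doubles the error, and is not computationally efficient.

Blanc and Valiant also prove a nearly quadratic gap for estimating support size, and Canonne et al. (2023) prove a polynomial gap for mean testing. Theorem 6.2 gives a tight gap for distribution learning. It combines the idea of deleting collisions, which underlies the support size gap, with secret sharing (Shamir, 1979). For tests between two fixed distributions, Vallinayagam et al. (2026) show that the contamination models have comparable sample complexities after rescaling the budget.

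Several other ideas are borrowed:

- The proof of Lemma 5.2 follows the plan of Blanc and Valiant and uses correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012).
- Stability is a black-box version of resilience (Steinhardt et al., 2018).
- Lemma 3.5 is the multiset form of Levenshtein's (1966) equivalence between insertion and deletion codes.
- Duality between covers and matchings has been used for test-time corruptions (Feige et al., 2015; Bhagoji et al., 2019).
- Adaptation to an unknown budget is studied by Jain et al. (2022).

## 3 Setup

### 3.1 Preliminaries

The domain $\mathcal X$ is countable, except in Appendix C. We write $\Delta(\mathcal X)$ for its distributions and $d$ for total variation distance. Samples are finite multisets, and $\mathcal X^m$ is the set of samples of size $m$. The sample $S+S'$ adds multiplicities, $S\cap S'$ takes their minimum, and $S\setminus S'$ takes the positive part of their difference. A learner is a possibly randomized map from samples to $\Delta(\mathcal X)$.

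**Definition 3.1.** Let $\alpha\ge1$. A nonempty class $\mathcal C\subseteq\Delta(\mathcal X)$ is *$\alpha$-agnostically learnable* if there are a learner $A$ and a function $m_0$ with the following property. For all $\varepsilon,\delta\in(0,1)$, $p\in\mathcal C$, $q\in\Delta(\mathcal X)$ and $m\ge m_0(\varepsilon,\delta)$,
$$\Pr_{Y\sim q^m}\big[d(A(Y),p)\le\alpha\, d(p,q)+\varepsilon\big]\ge1-\delta .$$
The class is *agnostically learnable* if this holds for some $\alpha$. It is *realizably learnable* if this holds when $q$ is restricted to equal $p$.

Measuring the error from $q$ instead of $p$ changes $\alpha$ by at most one. We also need a version for a single perturbation size.

**Definition 3.2.** A learner $A$ is an *$(n,\rho,r)$-learner* for $\mathcal C$ if
$$\Pr_{Y\sim q^n}[d(A(Y),p)>r]\le\tfrac14\qquad\text{whenever }p\in\mathcal C\text{ and }d(p,q)\le\rho .$$
The *oblivious error* $\omega(\rho)=\omega_{\mathcal C}(\rho)$ is the infimum of the $r\ge0$ for which such a learner exists for some $n\ge1$.

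The function $\omega$ is nondecreasing and at most $1$.

If $d(p,q)\le\rho$, then $S\sim p^m$ and $Y\sim q^m$ can be coupled point by point so that $|S\setminus Y|$ is stochastically dominated by $\mathrm{Bin}(m,\rho)$. We call this the *standard coupling*. We also use hypothesis selection (Yatracos, 1985; Devroye and Lugosi, 2001).

**Lemma 3.3.** *Given a list of $s$ distributions and $O(\varepsilon^{-2}\log 2s)$ fresh samples from $q$, one can select a member $h^*$ such that, with probability at least $0.99$,*
$$d(h^*,p)\le3d(h,p)+2d(p,q)+2\varepsilon$$
*for every $h$ on the list and every distribution $p$.*

*Proof.* Consider the sets $\{x:h_1(x)>h_2(x)\}$ for $h_1,h_2$ on the list. By Hoeffding's inequality, with probability at least $0.99$ the empirical distribution $\hat q$ is within $\varepsilon$ of $q$ on all of them. Let $D(h)$ be the largest discrepancy between $h$ and $\hat q$ on these sets, and let $h^*$ minimize $D$. Then $d(h^*,h)\le 2D(h)\le2d(h,q)+2\varepsilon$. The triangle inequality finishes the proof. ∎

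### 3.2 Adaptive adversaries

We consider three *types* of corruption. Each has a cost $c$ and a constant $\kappa$.

| Type | $T$ is a $k$-corruption of $S$ if | $c(S,T)$ | $\kappa$ |
|---|---|---|---|
| additive | $S\subseteq T$ and $\lvert T\rvert=\lvert S\rvert+k$ | $\lvert T\setminus S\rvert/\lvert S\rvert$ | 1 |
| subtractive | $T\subseteq S$ and $\lvert T\rvert=\lvert S\rvert-k$ | $\lvert S\setminus T\rvert/\lvert S\rvert$ | 1 |
| replacement | $\lvert T\rvert=\lvert S\rvert$ and $\lvert S\setminus T\rvert\le k$ | $\lvert S\setminus T\rvert/\lvert S\rvert$ | 2 |

The cost is infinite if $T$ is not a $k$-corruption of $S$ for any $k$. An *adaptive adversary with budget $\eta\in[0,1]$* is a possibly randomized map $V$ that sends each sample $S$ to an $\lfloor\eta|S|\rfloor$-corruption of $S$.

**Definition 3.4** (Lechner et al., 2025). A class $\mathcal C$ is *$\alpha$-robustly learnable* against a set $\mathcal V$ of adversaries if there are a learner $A$ and a function $m_0$ with the following property. For all $\varepsilon,\delta\in(0,1)$, $p\in\mathcal C$, $V\in\mathcal V$ and $m\ge m_0(\varepsilon,\delta)$,
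$$\Pr_{S\sim p^m}\big[d(A(V(S)),p)\le\alpha\cdot\mathrm{budget}(V)+\varepsilon\big]\ge1-\delta .$$
An adversary $V$ is a *universal $\alpha$-adversary* for $\mathcal C$ if $\mathcal C$ is not $\alpha$-robustly learnable against $\{V\}$.

The next lemma lets us treat the three types together.

**Lemma 3.5.** *Fix a type.*

1. *If $S,S'\in\mathcal X^m$, $k\le m$ and $|S\cap S'|\ge m-\kappa k$, then $S$ and $S'$ have a common $k$-corruption.*
2. *If $c(S',T)\le c(S,T)\le\eta<1$, then $|S\cap S'|\ge(1-\kappa\eta)\max\{|S|,|S'|\}$.*

*Proof.* For part 1, put $W=S\cap S'$ and $e=m-|W|$. For additions, pad $S+(S'\setminus W)$ with $k-e$ arbitrary points. For deletions, take any $m-k$ points of $W$. For replacements, take $W$ together with $\lceil e/2\rceil$ points of $S\setminus W$ and $\lfloor e/2\rfloor$ points of $S'\setminus W$.

For part 2, there are three cases.

- For additions, $|S'|\ge|S|$ and $|S\cap S'|\ge|S|+|S'|-|T|\ge(1-\eta)|S'|$.
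- For deletions, $|S'|\le|S|$ and $|S\cap S'|\ge|T|\ge(1-\eta)|S|$.
- For replacements, all sizes agree and $|S\setminus S'|\le|S\setminus T|+|T\setminus S'|\le2\eta|S|$. ∎

## 4 The classes that are learnable with an adaptive adversary

We now state the main result. It is proved in Section 7.1.

**Theorem 4.1.** *For every class $\mathcal C$ and each of the three types, the following are equivalent.*

- *(a) $\mathcal C$ is agnostically learnable.*
- *(b) $\sup_{\rho>0}\omega(\rho)/\rho<\infty$.*
- *(c) For some $\alpha\ge1$, $\mathcal C$ is $\alpha$-robustly learnable against all adaptive adversaries of this type.*
- *(d) For some $\alpha\ge1$, $\mathcal C$ has no universal $\alpha$-adversary of this type.*

*Moreover, $\alpha$-agnostic learnability implies (c) with constant $2\kappa\alpha$.*

We derive this from a pair of bounds. They show that an adaptive budget $\eta$ corresponds to an oblivious budget $\kappa\eta$.

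**Theorem 4.2.** *Fix a class $\mathcal C$ and a type.*

1. *There are a deterministic learner $L$ and a function $m_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $p\in\mathcal C$ and $m\ge m_0(\varepsilon,\delta)$. With probability at least $1-\delta$ over $S\sim p^m$,*
$$d(L(T),p)\le2\,\omega(\kappa\eta+\varepsilon)+\varepsilon$$
*simultaneously for all $\eta\le1/(2\kappa)$ and all $T$ with $c(S,T)\le\eta$.*

2. *Suppose $\mathcal C$ is realizably learnable, $0\le\rho<\kappa\eta\le1/2$, and*
$$0<r<\frac{\omega(\rho)-2\rho}{6}.$$
*Then there is one adversary $V$ with budget $\eta$ such that, for all large $m$ and every learner $B$, some $p\in\mathcal C$ satisfies*
$$\Pr_{S\sim p^m}[d(B(V(S)),p)>r]\ge\tfrac1{25}.$$

Part 1 is proved in Section 5.1 and part 2 in Section 7. We first record how $\omega$ behaves near zero.

**Lemma 4.3.** *If $\mathcal C$ is realizably learnable, then $\omega(\rho)\to0$ as $\rho\to0$.*

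*Proof.* Suppose $n$ clean samples give error at most $\varepsilon$ with probability at least $7/8$. If $d(p,q)\le1/(8n)$, then $d(p^n,q^n)\le1/8$. Hence $\omega(1/(8n))\le\varepsilon$. ∎

## 5 General technique for learning with adaptive adversaries

In this section we turn an oblivious learner into an adaptive one. The construction rests on a property of clean samples that mentions only deletions.

**Definition 5.1.** Let $A$ be a learner that uses $n$ points. A sample $S$ is *$(A,\rho,r)$-stable for $p$* if every $W\subseteq S$ with $|W|\ge(1-\rho)|S|$ has at least $n$ points and satisfies
$$\Pr[d(A(W_n),p)>r]<\tfrac12 .$$
Here $W_n$ consists of $n$ points drawn from $W$ without replacement.

**Lemma 5.2.** *Let $A$ be an $(n,\rho+\tau,r)$-learner for $\mathcal C$, where $0\le\rho\le1/2$ and $0<\tau\le1$. For $\delta\in(0,1)$, put*
$$\lambda=\ln\tfrac1\delta,\qquad K=n\lceil400(1+\rho n)\rceil,\qquad M=\max\Big\{8K,\ n\lambda,\ \frac{40(4\rho K+\lambda)}{\tau^2}\Big\}.$$
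*If $m\ge M$ and $p\in\mathcal C$, then $S\sim p^m$ is $(A,\rho,r)$-stable for $p$ with probability at least $1-\delta$.*

The full proof is in Appendix A.1. The idea is to list the points of a bad subset in random order. After conditioning on at most $K$ of them, the next $n$ are nearly i.i.d. from a distribution within $\rho+\tau$ of $p$. So $A$ succeeds on them, which is a contradiction.

**Lemma 5.3.** *Let $S$ and $S'$ be $(A,\rho,r)$-stable for $p$ and $p'$ respectively. If $|S\cap S'|\ge(1-\rho)\max\{|S|,|S'|\}$, then $d(p,p')\le2r$.*

*Proof.* Take $W=S\cap S'$. The events $d(A(W_n),p)\le r$ and $d(A(W_n),p')\le r$ both have probability greater than $1/2$, so they intersect. ∎

**Theorem 5.4.** *Fix a type and a budget $\eta$ with $\rho:=\kappa\eta\le1/2$. Suppose $\mathcal C$ has an $(n,\rho+\tau,r)$-learner, and let $m\ge M$ as in Lemma 5.2. Then some learner has the following guarantee for every $p\in\mathcal C$. With probability at least $1-\delta$ over $S\sim p^m$, its error is at most $2r$ on every $T$ with $c(S,T)\le\eta$.*

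*For fixed $\tau$ and $\delta$, we have $M=O(n+\eta n^2)$.*

*Proof.* On input $T$, output any $p'\in\mathcal C$ that has a stable sample $S'\in\mathcal X^m$ with $c(S',T)\le\eta$. By Lemma 5.2, $S$ is stable for $p$ with probability at least $1-\delta$. In that event such a pair $(p',S')$ exists, and Lemma 3.5 gives $|S\cap S'|\ge(1-\rho)m$. Now apply Lemma 5.3. ∎

The proof uses only the triangle inequality for the loss. It therefore applies to estimating any parameter of $p$ in a metric space.

### 5.1 A learner that does not know the budget

*Proof of Theorem 4.2, part 1.* For $j\ge1$, let $R_j=\{0,\frac1{2j},\frac2{2j},\dots,\frac12\}$. For each $\rho\in R_j$, put
$$r_{j,\rho}=\omega\big(\rho+\tfrac1{2j}\big)+\tfrac1{2j},$$
and choose an $(n_{j,\rho},\rho+\frac1{2j},r_{j,\rho})$-learner $A_{j,\rho}$.

Call a sample *$j$-stable for $p$* if it is $(A_{i,\rho},\rho,r_{i,\rho})$-stable for $p$ for all $i\le j$ and $\rho\in R_i$. By Lemma 5.2 and a union bound, there are integers $m_1<m_2<\cdots$ with the following property. For all $p\in\mathcal C$ and $m\ge m_j$, the sample $S\sim p^m$ is $j$-stable for $p$ with probability at least $1-1/j$.

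Call a pair $(p',S')$ *certified* if $p'\in\mathcal C$, $S'$ is nonempty, and $S'$ is $j$-stable for $p'$ whenever $m_j\le|S'|$. On input $T$, the learner $L$ considers the certified pairs with $c(S',T)\le1/2$. It picks one of least cost and outputs its $p'$. Only finitely many such costs are possible, so the minimum is attained. If there is no such pair, the output is arbitrary.

Given $\varepsilon$ and $\delta$, take $j\ge\max\{1/\varepsilon,1/\delta\}$ and $m\ge2m_j$. Considering the largest $J$ with $m_J\le m$ shows that $(p,S)$ is certified with probability at least $1-1/J\ge1-\delta$. Suppose it is, and let $c(S,T)\le\eta\le1/(2\kappa)$.

The chosen pair has $c(S',T)\le c(S,T)$, so Lemma 3.5 gives
$$|S\cap S'|\ge(1-\kappa\eta)\max\{|S|,|S'|\}.$$
In particular $|S'|\ge m/2\ge m_j$, and both samples are $j$-stable. Let $\rho$ be the least element of $R_j$ with $\rho\ge\kappa\eta$. By Lemma 5.3,
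$$d(p',p)\le2r_{j,\rho}\le2\,\omega(\kappa\eta+\varepsilon)+\varepsilon.\qquad∎$$

## 6 Adversaries from symmetric pairs of samples

Both of our lower bounds use two overlapping samples whose roles can be exchanged.

**Lemma 6.1.** *Fix a type and $k\le m$. Let $h,h'\in\Delta(\mathcal X)$ and $S,S'\in\mathcal X^m$ be random, and suppose that:*

- *(i) $(h,S,h',S')$ and $(h',S',h,S)$ have the same law;*
- *(ii) $|S\cap S'|\ge m-\kappa k$ almost surely;*
- *(iii) $S'$ and $h$ are conditionally independent given $S$.*

*Then there is a randomized map $V$ that sends each sample in $\mathcal X^m$ to a $k$-corruption of it and satisfies, for every learner $B$ and every $r$,*
$$\Pr[d(B(V(S)),h)>r]\ge\tfrac12\Pr[d(h,h')>2r].$$

*Proof.* For each unordered pair $\{s,s'\}$ with $|s\cap s'|\ge m-\kappa k$, fix a common $k$-corruption $T\{s,s'\}$ using Lemma 3.5. On input $s$, the map $V$ draws $s'$ from the law of $S'$ given $S=s$ and outputs $T\{s,s'\}$. If $\Pr[S=s]=0$, it takes $s'=s$.

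Write $T=T\{S,S'\}$. By (iii), $(h,V(S))$ has the law of $(h,T)$. By (i), the events $d(B(T),h)>r$ and $d(B(T),h')>r$ are equally likely. At least one of them occurs whenever $d(h,h')>2r$. ∎

### 6.1 The quadratic cost is necessary

**Theorem 6.2.** *For every $N\ge40$ there is a finite class $\mathcal D_N$ over a finite domain with the following properties.*

1. *For every $\varepsilon\in[16/N,1)$ there is a single learner that is an $(n,\rho,8\rho+5\varepsilon)$-learner for all $\rho\ge0$, where*
$$n=O\big(\sqrt{N/\varepsilon}+\varepsilon^{-2}\log N\big).$$
2. *Fix a type, a budget $\eta\le1/2$ and a sample size $m\le\max\{\eta N/10,\sqrt{N/10}\}$. There is an adversary with budget $\eta$ against which every learner, on some member of $\mathcal D_N$, has error greater than $0.45$ with probability at least $0.45$.*

The proof is in Appendix A.2. The domain consists of $N$ ordered buckets, and two distinct points from one bucket reveal the distribution on all later buckets. An oblivious adversary cannot prevent early collisions, whereas an adaptive adversary can hide all of them.

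To compare with Theorem 5.4, take $\varepsilon=\tau=1/200$, $\kappa\eta\le1/200$ and $N$ large. Part 1 gives an $(n,0.01,0.105)$-learner with $n=\Theta(\sqrt N)$. Theorem 5.4 then gives adaptive error $0.21$ from $O(n+\eta n^2)$ samples. By part 2, even error $0.45$ with probability $3/4$ requires $\Omega(n+\eta n^2)$ samples.

## 7 Universal adversaries

We now show that a symmetric pair of samples exists whenever oblivious learning is hard. The main step is a statement about graphs.

**Lemma 7.1.** *Let $H$ be a simple graph on a countable set $\Omega$, and let $\mathcal M$ be a family of distributions on $\Omega$. At least one of the following holds.*

1. *Some independent set $G$ has $\mu(G)\ge4/5$ for every $\mu\in\mathcal M$.*
2. *There is an exchangeable pair $(S,S')$ of vertices such that the law of $S$ is a finite mixture of members of $\mathcal M$. The two vertices are always equal or adjacent, and they are adjacent with probability at least $1/10$.*

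*Proof.* Let $\mathcal W$ be the set of $w\in[0,1]^\Omega$ with $w(u)+w(v)\ge1$ on every edge $uv$. This set is nonempty, convex and compact in the product topology. Each map $w\mapsto\mathbb E_\mu w$ is continuous, by dominated convergence.

Suppose some $w\in\mathcal W$ has $\mathbb E_\mu w\le1/10$ for all $\mu\in\mathcal M$. Then $G=\{w<1/2\}$ is independent, and Markov's inequality gives the first alternative.

Otherwise, by compactness, there are $\mu_1,\dots,\mu_s\in\mathcal M$ such that the compact convex set
$$\{(\mathbb E_{\mu_1}w,\dots,\mathbb E_{\mu_s}w):w\in\mathcal W\}$$
is disjoint from $(-\infty,1/10]^s$. A separating hyperplane gives a mixture $\mu$ of the $\mu_i$ with $\mathbb E_\mu w>1/10$ for every $w\in\mathcal W$.

Enumerate the edges. Give each edge $e$ in turn the largest weight $\pi(e)$ that keeps the total weight at every vertex $v$ at most $\mu(v)$. Let $U$ be the set of vertices $v$ whose final total weight equals $\mu(v)$. Every edge meets $U$, so $\mathbf 1_U\in\mathcal W$ and $\mu(U)>1/10$.

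For adjacent $u$ and $v$, give the ordered pair $(u,v)$ probability $\pi(uv)$. Give $(v,v)$ the remaining mass $\mu(v)-\sum_{e\ni v}\pi(e)$. This law is symmetric with marginals $\mu$, and it gives adjacent pairs probability at least $\mu(U)$. ∎

*Proof of Theorem 4.2, part 2.* Choose $\varepsilon>0$ with $6r+2\rho+11\varepsilon<\omega(\rho)$. By Lemma 4.3 and part 1 with budget zero, the deterministic learner $L$ learns $\mathcal C$ realizably. Put $k=\lfloor\eta m\rfloor$. Since $\rho<\kappa\eta$, every large $m$ satisfies
$$\sup_{p\in\mathcal C}\ \Pr_{S\sim p^m}[d(L(S),p)>\varepsilon]\le0.01,\qquad\Pr[\mathrm{Bin}(m,\rho)>\kappa k]\le0.01 .$$
Fix such an $m$. Join $S,S'\in\mathcal X^m$ by an edge if
$$|S\cap S'|\ge m-\kappa k\quad\text{and}\quad d(L(S),L(S'))>2(r+\varepsilon).$$
Apply Lemma 7.1 with $\mathcal M=\{p^m:p\in\mathcal C\}$.

*The first alternative is impossible.* Given the independent set $G$, we build an oblivious learner. It first takes a sample $Y$ of size $m$. For each $W\subseteq Y$ of size $m-\kappa k$ that is contained in a member of $G$, it chooses one such member $S_W$ and puts $L(S_W)$ on a list. The list has at most $2^m$ entries. The learner then applies Lemma 3.3 with fresh samples.

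Let $Y\sim q^m$, where $d(p,q)\le\rho$ and $p\in\mathcal C$. Take the standard coupling with $S\sim p^m$. With probability at least $0.78$,
$$S\in G,\qquad d(L(S),p)\le\varepsilon,\qquad |S\cap Y|\ge m-\kappa k .$$
In this event, take $W\subseteq S\cap Y$ of size $m-\kappa k$. Then $S_W$ exists and is not adjacent to $S$, so $d(L(S_W),p)\le2r+3\varepsilon$. Thus, with probability at least $0.77$, the selected distribution has error at most
$$3(2r+3\varepsilon)+2\rho+2\varepsilon<\omega(\rho).$$
This contradicts the definition of $\omega$.

*The second alternative gives the adversary.* Apply Lemma 6.1 with $h=L(S)$ and $h'=L(S')$. We obtain a map $V_m$ such that every learner $B$ satisfies
$$\Pr\big[d(B(V_m(S)),L(S))>r+\varepsilon\big]\ge\tfrac1{20}.$$
The law of $S$ is a mixture of laws $p^m$, so the same bound holds under one of them. For that $p$, the error of $B$ exceeds $r$ with probability at least $\frac1{20}-\frac1{100}=\frac1{25}$.

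Finally, let $V$ act as $V_m$ on samples of each large size $m$. On smaller samples it makes an arbitrary corruption with budget $\eta$. ∎

### 7.1 Proof of Theorem 4.1

*(a) implies (b).* An $\alpha$-agnostic learner shows that $\omega(\rho)\le\alpha\rho$.

*(b) implies (c).* Suppose $\omega(\rho)\le\alpha\rho$ for all $\rho>0$, where $\alpha\ge1$. For $\kappa\eta\le1/2$, Theorem 4.2 bounds the error of $L$ by $2\kappa\alpha\eta+(2\alpha+1)\varepsilon$. For larger $\eta$ this bound exceeds $1$, so it holds trivially.

*(c) implies (d).* This is immediate from the definitions.

*(d) implies (b).* The adversary with budget zero is not universal, so $\mathcal C$ is realizably learnable. Let $\rho<\kappa\eta\le1/2$. Suppose $\alpha\eta<(\omega(\rho)-2\rho)/6$, and choose $r$ strictly between these two numbers. Then Theorem 4.2 gives a universal $\alpha$-adversary, contrary to (d). Hence $\omega(\rho)\le6\alpha\eta+2\rho$. Letting $\eta$ decrease to $\rho/\kappa$ gives $\omega(\rho)\le(6\alpha+2)\rho$ for $\rho<1/2$. For larger $\rho$ this is trivial.

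*(b) implies (a).* Suppose again that $\omega(\rho)\le\alpha\rho$ with $\alpha\ge1$, and use the learner $L$ for the replacement type. Let $\rho=d(p,q)$. Under the standard coupling, $c(S,Y)\le\rho+\varepsilon$ except with probability $e^{-2\varepsilon^2m}$. If $\rho+\varepsilon\le1/4$, Theorem 4.2 gives
$$d(L(Y),p)\le2\,\omega(2\rho+3\varepsilon)+\varepsilon \tag{1}$$
with probability at least $1-\delta-e^{-2\varepsilon^2m}$. So the error is at most $4\alpha\rho+(6\alpha+1)\varepsilon$. If $\rho+\varepsilon>1/4$, this last bound exceeds $1$. ∎

**Corollary 7.2.** *If $\mathcal C$ is not agnostically learnable, then for every $\alpha\ge1$ it has universal additive, subtractive and replacement $\alpha$-adversaries.*

For every superlinear $g$, Ben-David et al. (2023, Theorem 2.2 of the arXiv version) give a class $\mathcal C_g$ that is realizably learnable from $\log(1/\delta)\,g(1/\varepsilon)$ samples but is not agnostically learnable. Applying Corollary 7.2 to this class recovers Theorem 4.1 of Lechner et al. (2025).

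## A Proofs

### A.1 Proof of Lemma 5.2

Fix $p\in\mathcal C$. In this proof, samples are ordered. For an $n$-tuple $y$, let $F(y)=\Pr[d(A(y),p)>r]$. By assumption,
$$\mathbb E_{q^n}F\le\tfrac14\qquad\text{whenever }d(p,q)\le\rho+\tau. \tag{2}$$

Put $k=\lfloor\rho m\rfloor$ and $\ell=m-k$, so that $\ell\ge m/2\ge n$. Call a subsample *bad* if the mean of $F$, over $n$ points drawn from it without replacement, is at least $1/2$. By averaging, a bad subsample of size at least $\ell$ contains a bad subsample of size exactly $\ell$.

Let $E$ be the event that $X=(X_1,\dots,X_m)\sim p^m$ has a bad subsample of size $\ell$. It suffices to prove $\Pr[E]\le\delta$. Suppose instead that $\Pr[E]>\delta$, and condition on $E$ from now on.

Take the lexicographically first bad index set of size $\ell$ and order it uniformly at random as $i_1,\dots,i_\ell$. Put $Y_j=X_{i_j}$. The sequence $Y$ is exchangeable, and
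$$\mathbb E\,F(Y_{t+1},\dots,Y_{t+n})\ge\tfrac12\qquad(0\le t\le\ell-n). \tag{3}$$

**Step 1: a bound on relative entropy.** Put $t_0=\lceil m/4\rceil$. For $t\le t_0$, let $Z^{(t)}$ list $Y_1,\dots,Y_t$ and then all the other $m-t$ points of $X$ in a fresh random order.

Given $X$, the permutation that produces $Z^{(t)}$ is uniform on a set of $\ell(\ell-1)\cdots(\ell-t+1)\,(m-t)!$ permutations. The conditioned law of $X$ is at most $p^m/\delta$, and $p^m$ is invariant under permutations. Summing over all $m!$ permutations gives
$$\Pr[Z^{(t)}=z]\le\frac{p^m(z)}{\delta}\prod_{j=0}^{t-1}\frac{m-j}{\ell-j}\le\frac{p^m(z)}{\delta}(1+4\rho)^t .$$
The last step uses $\ell-j\ge m/4$. Therefore
$$\mathrm{KL}\big(Z^{(t)}\,\|\,p^m\big)\le4\rho t+\lambda. \tag{4}$$

**Step 2: some block is nearly i.i.d.** For $j<t_0$, let $P_j$ be the conditional law of $Y_{j+1}$ given $Y_1,\dots,Y_j$. Put $a_j=\mathbb E\,\mathrm{KL}(P_j\|p)\ge0$. By the chain rule and (4),
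$$\sum_{j<t_0}a_j\le4\rho t_0+\lambda .$$
For $t\le j<t_0$, exchangeability gives $\mathbb E\ln\frac{P_t(Y_{j+1})}{p(Y_{j+1})}=a_t$. Hence
$$a_j-a_t=\mathbb E\,\mathrm{KL}(P_j\|P_t)\ge0. \tag{5}$$
So the sequence $(a_j)$ is nondecreasing. Since $K\le t_0/2$ and $m\ge n\lambda$,
$$a_K\le\frac{4\rho t_0+\lambda}{t_0-K}\le8\rho+\frac{8\lambda}{m}\le8\rho+\frac8n .$$
There are $K/n\ge400(1+\rho n)$ values $t\in\{0,n,\dots,K-n\}$. By telescoping, one of them satisfies $n(a_{t+n}-a_t)\le1/50$. Fix this $t$.

Let $J$ be the conditional law of $(Y_{t+1},\dots,Y_{t+n})$ given $Y_1,\dots,Y_t$. The chain rule and (5) give
$$\mathbb E\,\mathrm{KL}(J\|P_t^n)=\sum_{j=t}^{t+n-1}(a_j-a_t)\le\tfrac1{50}.$$
By the inequalities of Pinsker and Jensen,
$$\mathbb E\,d(J,P_t^n)\le\tfrac1{10}. \tag{6}$$

**Step 3: $P_t$ is usually close to $p$.** Let $R$ be the conditional law of $Z^{(t)}_{t+1}$ given $Y_1,\dots,Y_t$. Each of the last $m-t$ coordinates of $Z^{(t)}$ has this conditional law. The chain rule, convexity of relative entropy and (4) give
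$$\mathbb E\,\mathrm{KL}(R\|p)\le\frac{4\rho t+\lambda}{m-t}\le\frac{2(4\rho K+\lambda)}m\le\frac{\tau^2}{20}.$$
By the inequalities of Pinsker and Markov, $d(R,p)\le\tau/2$ with probability at least $9/10$.

Given $X$ and $i_1,\dots,i_t$, the index of $Y_{t+1}$ is uniform on $\ell-t$ indices. The index of $Z^{(t)}_{t+1}$ is uniform on a superset of $m-t$ indices. Averaging gives $(\ell-t)P_t\le(m-t)R$ as measures. Since $m\ge160\rho K/\tau^2$, it follows that
$$d(P_t,R)\le\frac{k}{m-t}\le\rho+\frac{2\rho K}m\le\rho+\frac\tau2 .$$
Thus
$$\Pr[d(P_t,p)>\rho+\tau]\le\tfrac1{10}. \tag{7}$$

**Conclusion.** Combining (3), (6), (7) and (2),
$$\tfrac12\le\mathbb E\,[\mathbb E_JF]\le\tfrac1{10}+\mathbb E\,[\mathbb E_{P_t^n}F]\le\tfrac1{10}+\tfrac1{10}+\tfrac14<\tfrac12 .$$
This is a contradiction. ∎

### A.2 Proof of Theorem 6.2

**The class.** Take finite fields $\mathbb K_1,\dots,\mathbb K_N$ with $|\mathbb K_N|=64$ and $|\mathbb K_b|=|\mathbb K_{b+1}|^2$. Fix bijections $\phi_b:\mathbb K_{b+1}^2\to\mathbb K_b$. For $u\in\prod_b\mathbb K_b$, define
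$$v_N=0,\qquad v_b=\phi_b(u_{b+1},v_{b+1}),\qquad\Lambda^u_b(x)=u_bx+v_b .$$
The line $\Lambda_b^u$ determines all the later lines $\Lambda^u_{b+1},\dots,\Lambda^u_N$.

The distribution $p_u$ draws a uniform *bucket* $b\in\{1,\dots,N\}$ and a uniform nonzero $x\in\mathbb K_b$, and outputs $(b,x,\Lambda^u_b(x))$. Let $\mathcal D_N$ consist of all the $p_u$.

**Part 1.** Put $\nu=20\sqrt{N/\varepsilon}$. The learner first takes $\lceil20\nu\rceil$ points. For every two of them with the same bucket $b$ and different $x$, it interpolates a line. It then lists one member of $\mathcal D_N$ having that line in bucket $b$, if there is one. Finally it applies Lemma 3.3 to this list, which has $O(N^2)$ entries.

Let $d(p_u,q)\le\rho$. We may assume $2\rho+\varepsilon\le1$, since otherwise the claim is trivial. Call a bucket *heavy* if the measure $\min(p_u,q)$ gives it mass at least $1/(2N)$. At most $2\rho N$ buckets are not heavy. So there are at least $\lceil\varepsilon N\rceil$ heavy buckets, and the first $\lceil\varepsilon N\rceil$ of them satisfy $(b-1)/N\le2\rho+\varepsilon$.

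Every atom of $\min(p_u,q)$ has mass at most $1/(63N)$. Hence the true line in a heavy bucket can be split into two disjoint parts, each of $q$-mass at least $1/(5N)$.

In a sample of size $\mathrm{Poisson}(\nu)$, these parts are hit independently. Since $\varepsilon N\ge16$, each is hit with probability at least
$$1-e^{-4/\sqrt{\varepsilon N}}\ge\frac2{\sqrt{\varepsilon N}} .$$
So, except with probability $e^{-4}$, both parts are hit in one of the first $\lceil\varepsilon N\rceil$ heavy buckets. By Markov's inequality, passing to the fixed size $\lceil20\nu\rceil$ adds at most $1/20$ to the failure probability.

Such a pair of points gives a candidate that agrees with $p_u$ from bucket $b$ onward, and is therefore within $2\rho+\varepsilon$ of $p_u$. By Lemma 3.3, the final error is at most $8\rho+5\varepsilon$ with probability greater than $3/4$.

**Part 2.** Note that $m\le N/20$, and put $k=\lfloor\eta m\rfloor$. Draw $u$ uniformly, and let $S$ consist of $m$ independent points $(b_i,x_i,\Lambda^u_{b_i}(x_i))$ from $p_u$.

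Let $I$ be the set of indices at which a bucket appears for the first time. The number $m-|I|$ is at most the number of pairs of points that share a bucket. By Markov's inequality,
$$\Pr[m-|I|\ge k+1]\le\frac{m^2}{2N\max\{1,\eta m\}}\le\frac1{20}.$$

Condition on all the pairs $(b_i,x_i)$, which are independent of $u$. Put $z_b=\Lambda^u_b(x_i)$ if $i$ is the first index in bucket $b$, and $z_b=u_b$ if bucket $b$ is empty. Since every $x_i$ is nonzero, one can solve for $u_N,u_{N-1},\dots,u_1$ in turn from $z$. Thus $u\mapsto z$ is a bijection, and $z$ is uniform.

If $m-|I|>k$, put $u'=u$. Otherwise, resample $z_b$ independently and uniformly for every empty bucket $b$, and let $u'$ correspond to the new vector. In both cases, let $S'$ consist of the points $(b_i,x_i,\Lambda^{u'}_{b_i}(x_i))$.

We check the conditions of Lemma 6.1 with $h=p_u$ and $h'=p_{u'}$.

- Condition (i) holds because $(u,u')$ is exchangeable given the pairs $(b_i,x_i)$.
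- Condition (ii) holds because either $S'=S$, or the samples agree on the at least $m-k$ indices in $I$.
- For (iii), $S'$ is generated from the ordered sample and fresh randomness. Given the multiset $S$, the ordering is independent of $u$.

The last empty bucket $b^*$ satisfies $b^*\ge N-m\ge0.95N$. With probability at least $0.95\cdot\frac{63}{64}>0.9$, we have $u'_{b^*}\ne u_{b^*}$. In that event the two lines differ in every bucket $b\le b^*$, because each line determines the later ones. Distinct lines agree at no more than one $x$, so
$$d(p_u,p_{u'})\ge0.95\cdot\tfrac{62}{63}>0.9 .$$
Apply Lemma 6.1 with $r=0.45$ and average over $u$. ∎

## B No class is a counterexample for every $f$

In *$f$-robust learning*, the permitted error $\alpha\eta+\varepsilon$ is replaced by $f(\eta)+\varepsilon$. Here $f$ is continuous and nondecreasing, with $f(0)=0$. For each such $f$, Lechner et al. (2025, Appendix C) find a realizably learnable class that is not $f$-robustly learnable. They ask whether one class can serve for all $f$, in the adaptive additive, adaptive subtractive and oblivious subtractive models. The answer is no in all three.

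**Corollary B.1.** *For every realizably learnable class there is such an $f$, with values in $[0,1]$, for which the class is $f$-robustly learnable against adaptive adversaries of each type and against all oblivious adversaries.*

*Proof.* For $\eta\ge0$, put
$$f(\eta)=\min\Big\{1,\ 4\eta+2\int_2^3\omega(s\eta)\,ds\Big\}.$$
This function is nondecreasing. It is continuous for $\eta>0$, since the integral equals $\eta^{-1}\int_{2\eta}^{3\eta}\omega$. By Lemma 4.3 it is also continuous at $0$, with $f(0)=0$. Moreover, $f(\eta)\ge\min\{1,2\omega(2\eta)\}$, and $f(\eta)=1$ for $\eta\ge1/4$.

By Theorem 4.2, the error against an adaptive budget $\eta$ is at most $f(\eta+\varepsilon)+\varepsilon$. Inequality (1) does not use any assumption on $\omega$, and it bounds the error against an oblivious budget $\eta$ by $f(\eta+2\varepsilon)+\varepsilon$. Uniform continuity of $f$ completes the proof. ∎

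## C Arbitrary domains

Let $\mathcal X$ now be any measurable space. In this appendix, learners and adversaries are deterministic maps that need not be measurable. A guarantee holds "with probability at least $1-\delta$" if it holds on a measurable set of that probability. The function $\omega$ is defined with the same convention.

**Theorem C.1.** *With these conventions, statements (a), (b) and (c) of Theorem 4.1 are equivalent over every measurable space.*

*Proof.* In the proof of Lemma 5.2, let $F$ be the indicator of a measurable envelope, under $p^n$, of the set on which $A$ has error greater than $r$. This is also an envelope under $q^n$ whenever $q\ll p$. Hence (2) holds for those $q$.

Step 1 shows that the laws in that proof have bounded densities with respect to powers of $p$. So the conditional laws exist and $P_t\ll p$, and the proof applies as written. The rest of Section 5 does not use countability.

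In the standard coupling, $S$ can be generated from $Y$ and independent randomness. By Fubini's theorem, a measurable success event in the joint space then gives a measurable success set of samples $Y$ with at least the same probability. Thus the proofs that (a) and (b) are equivalent, and that (b) implies (c), are unchanged.

It remains to show that (c) implies (b). Let $B$ be an $\alpha$-robust learner. Fix $\varepsilon>0$ and $2\rho<\kappa\eta\le1/2$. Take $m$ large and put $k=\lfloor\eta m\rfloor$.

For each $p\in\mathcal C$, consider the adversary that picks a $k$-corruption on which $B$ has error greater than $\alpha\eta+\varepsilon$, whenever one exists. The guarantee against this adversary gives a measurable set $G_p$ with $p^m(G_p)\ge7/8$. On every $k$-corruption of every member of $G_p$, the error of $B$ is at most $\alpha\eta+\varepsilon$. By Lemma 3.5, if $S\in G_p$ and $S'\in G_{p'}$ share at least $m-\kappa k$ points, then
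$$d(p,p')\le2\alpha\eta+2\varepsilon .$$

On input $Y\in\mathcal X^m$, output any $p'\in\mathcal C$ for which some $S'\in G_{p'}$ has $|Y\setminus S'|\le\kappa k/2$. Suppose $Y\sim q^m$ with $d(p,q)\le\rho$. For large $m$, the standard coupling shows that $p$ itself qualifies with probability at least $3/4$. In that event the witnesses for $p$ and $p'$ share at least $m-\kappa k$ points, so the error is at most $2\alpha\eta+2\varepsilon$.

Letting $\varepsilon\to0$ and $\eta\to2\rho/\kappa$ gives $\omega(\rho)\le4\alpha\rho$ for $\rho<1/4$. For larger $\rho$ the bound is trivial. ∎
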